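# What Attention Costs: A Complexity Classification of Propositional Edge Principles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belardinelli and Bolander (2023) describe selective attention in dynamic epistemic logic (DEL) by edge principles, which fix a small event model and apply it once for every revealed atom. We classify the complexity of reasoning with principles of this kind. Fix at least two agents and a finite set of event model schemes with propositional preconditions and no postconditions, and allow as updates the propositional instances of the schemes. If schemes and Kripke models are both KD45, or both S5, then satisfiability is always PSPACE- or NEXPTIME-complete. With common belief it is always EXPTIME-, NEXPTIME- or 2EXPTIME-complete. Two decidable properties of the schemes determine the case. We also prove the first dichotomy for serial schemes over arbitrary Kripke models. Over S5, every scheme that is not in effect a public announcement is NEXPTIME-hard. Over KD45, the logic of propositional attention is PSPACE-complete if agents know what they attend to, and NEXPTIME-complete if they may be wrong about it. In the latter case, common belief makes it 2EXPTIME-complete.

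**Keywords:** Dynamic Epistemic Logic; Attention; Edge Principles; Common Belief; Satisfiability; Dichotomy Theorems

## 1 Introduction

Two people can watch the same scene and leave with different beliefs. One counts the passes in a ball game, while the other also notices the gorilla walking through it [20]. The first may even be sure that she saw everything. Anyone reasoning about the pair must track what each attended to, what each believes she attended to, and what they take to be common ground.

Dynamic Epistemic Logic (DEL) can represent all of this. Bolander et al. [7] model agents who attend to everything or to nothing, and who know which. Their logic has the same complexity as public announcement logic. Belardinelli and Bolander [3] let agents attend to individual atoms and be mistaken about their own attention. They specify their event models by *edge principles*, short rules that are imposed for each revealed atom. A new theory of perception is then obtained by changing a rule. The resulting event models are exponentially large, and the authors raise the question of scalability.

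We ask which principles make reasoning harder, and by how much. Public announcements add nothing to the complexity of satisfiability, which stays PSPACE-complete, or EXPTIME-complete with common knowledge [16]. Full DEL is NEXPTIME-complete [1], and 2EXPTIME-complete with common knowledge [11]. These results do not locate a given set of principles, since the lower bounds use event models designed for the reduction.

We treat a set of per-atom principles as a *scheme*: an event model with propositional preconditions over placeholders. For a finite set of schemes we define two decidable properties. *Branching* says that a short formula can give one set of worlds exponentially many different roles. *Persistence* says that such differences can be passed along arbitrarily long chains of beliefs. For at least two agents, and for schemes and models that are both KD45 or both S5, satisfiability is complete for the following classes. The first entry is without common belief and the second with it.

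| | not persistent | persistent |
|---|---|---|
| **not branching** | PSPACE / EXPTIME | PSPACE / 2EXPTIME |
| **branching** | NEXPTIME / NEXPTIME | NEXPTIME / 2EXPTIME |

Over KD45 all four cases occur, and propositional attention falls in the last one. Its branching comes from agents who may misjudge their attention. Over S5, the only schemes that do not branch are public announcements, possibly restricted in when they apply. Thus the result of [16] extends to no other propositional S5 scheme unless PSPACE = NEXPTIME.

The classification can be applied before a model is put to use. Someone designing a robot's model of human attention can run the two tests on the chosen principles and read off the cost of verifying their consequences.

## 2 Schemes of Events

### 2.1 Language

We fix a finite set $Ag$ of at least two agents and a countably infinite set of atoms, which includes the attention atoms $\mathsf h_ap$. In a Kripke model $\mathcal M=(W,R,V)$, we call the set $R_a[w]$ of $a$-successors of $w$ the *$a$-cell seen by $w$*. A model is KD45 if all cells are nonempty and $v\in R_a[w]$ implies $R_a[v]=R_a[w]$. It is S5 if it is also reflexive. K is the class of all models. Models may be infinite.

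**Definition 2.1 (Scheme).** A *scheme* is a finite multi-pointed event model $((E,Q,pre),E_d)$ in which $E_d\ne\emptyset$, every $Q_a$ is serial, and the preconditions are satisfiable propositional formulas over finitely many *placeholders*. It is KD45 or S5 if its relations are. An *instance* of a scheme replaces the placeholders by propositional formulas.

From now on, $\Pi$ is a fixed finite set of schemes. With $j$ ranging over their instances, the language $\mathcal L(\Pi)$ is
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid B_a\varphi\mid[j]\varphi .$$
The language $\mathcal L_C(\Pi)$ adds $C\varphi$, which holds if $\varphi$ holds at every world reachable in one or more steps. The duals are $\hat B_a$, $\langle j\rangle$ and $\hat C$. For an agent word $\alpha=a_1\cdots a_t$, we write $B_\alpha$ for $B_{a_1}\cdots B_{a_t}$.

Product update is standard. Its worlds are the pairs $(w,e)$ with $w\vDash pre(e)$, its relations are componentwise, and valuations are unchanged. The formula $[j]\varphi$ holds at $w$ if $\varphi$ holds at all such pairs with $e\in E_d$. When designated events are mutually exclusive, this is the semantics of [3].

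**Example 2.2.** The *attention scheme* $\mathcal F$ has placeholders $\mathsf x$ and $\mathsf h_a$ for $a\in Ag$. Its designated events are the conjunctions of $\mathsf x$ with one literal $\mathsf h_a$ or $\neg\mathsf h_a$ for each agent. It has one further event $\top$. From an event containing $\mathsf h_a$, agent $a$ accesses all events containing $\mathsf h_a$ (Attentiveness). From any other event she accesses only $\top$ (Inertia). This is a KD45 scheme.

The model $\mathcal F(\ell(p_1)\wedge\dots\wedge\ell(p_n))$ of [3] is the product of the $n$ instances given by $\mathsf x:=\ell(p_i)$ and $\mathsf h_a:=\mathsf h_ap_i$. We therefore read its modality as a sequence of $n$ updates.

### 2.2 Modes and Views

Two events may differ without any effect on the logic. We remove such differences first.

**Definition 2.3 (Mode, View).** A *label* of a scheme is a valuation of its placeholders, and labels of different schemes count as different. Consider the Kripke model of all pairs $(e,\nu)$ with $\nu\vDash pre(e)$, where the valuation is $\nu$ and the relations are inherited from $Q$. Call $(e,\nu)$ *initial* if $e\in E_d$. Keep the pairs reachable from initial ones and identify bisimilar pairs. The resulting classes are the *modes* of the scheme, and those containing an initial pair are *initial*. A mode $q$ has a label $\lambda(q)$. Its *$a$-view* $\kappa_a(q)$ is its set of $a$-successors.

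Views are nonempty. In a KD45 scheme,
$$r\in\kappa_a(q)\quad\text{implies}\quad\kappa_a(r)=\kappa_a(q),\tag{1}$$
and in an S5 scheme also $q\in\kappa_a(q)$.

An instance $j$ gives every world a label $\lambda_j(w)$, which depends only on $V(w)$. For a list $J$ of instances, a vector $z=(z_j)_{j\in J}$ of modes *matches* $w$ if $\lambda(z_j)=\lambda_j(w)$ for all $j$. Put $\kappa_a(z)=\prod_j\kappa_a(z_j)$. The model $\mathcal M\otimes J$ consists of the pairs $(w,z)$ with $z$ matching $w$. It has an $a$-edge from $(w,z)$ to $(v,z')$ when $v\in R_a[w]$ and $z'\in\kappa_a(z)$.

Sending $(w,e)$ to $w$ paired with the mode of $(e,\lambda_j(w))$ is a bisimulation on the reachable part of the usual product. We may therefore evaluate $[j]$ in $\mathcal M\otimes j$, quantifying over the initial modes that match.

## 3 Two Properties of Edge Principles

When working over KD45 or S5, we always assume that the schemes belong to the same class.

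### 3.1 Branching

**Definition 3.1 (Branching).** $\Pi$ *splits* if two distinct modes with the same label are both initial or lie in one view. It is *sensitive* if two initial modes of one scheme have different $a$-views for some $a$. We call $\Pi$ *branching*

- over K, if it splits;
- over KD45, if it splits or is sensitive;
- over S5, if some scheme has two different $a$-views for some $a$.

In a non-branching S5 scheme, every mode accesses every mode. Modes with equal labels then coincide. So $[j]\varphi$ is equivalent to $\iota\to[!\theta]\varphi$, where $[!\theta]$ is the public announcement that the current label belongs to a mode, and $\iota$ says that it belongs to an initial mode.

### 3.2 Persistence

Under $C$, an update can be started at any point of a chain of beliefs. In a KD45 model it can also be started at another world of the same cell, from which the chain is then rejoined. We represent this by half-integer times.

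**Definition 3.2 (Trace).** An agent word is *reduced* if consecutive letters differ. A *trace* is a sequence $u=\nu_0a_1\nu_1\cdots a_t\nu_t$ of agents and labels of one scheme, with a reduced agent word. Its *start times* are $0,\frac12,1,\dots,t$.

A *run from $s$* is a sequence of modes $q_s,\dots,q_t$ with $\lambda(q_i)=\nu_i$ and $q_{i+1}\in\kappa_{a_{i+1}}(q_i)$, where $q_s$ is initial. In a *run from $s-\frac12$*, the mode $q_s$ lies instead in the $a_s$-view of some initial mode. $S_u(\sigma)$ is the set of last modes of runs from $\sigma$.

The *configuration* of $u$ consists of $\nu_t$ and the family of all sets $S_u(\sigma)$. It is *$b$-wide* if one of these sets contains two modes with different $b$-views.

There are finitely many configurations, and the configuration of $ua\nu$ is determined by $a$, $\nu$ and the configuration of $u$.

**Definition 3.3 (Persistence).** A *latch* consists of a nonempty agent word $\gamma$ with $\gamma\gamma$ reduced, two traces $u,u'$ on $\gamma$, and two start times $\sigma,\sigma'$ of $u$, such that:

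- $u'$ begins and ends with the last label of $u$;
- $S_u(\sigma)$ and $S_u(\sigma')$ are nonempty and distinct;
- both sets are unchanged when $u$ is continued by $u'$.

A *relay* consists of a reduced word $\alpha\gamma^\omega=a_1a_2\cdots$ and finitely many infinite traces on it, such that:

- the configurations along each trace have period $|\gamma|$ from time $|\alpha|$ on;
- for all $t>|\alpha|$ and $b\in\{a_t,a_{t+1}\}$, some trace is $b$-wide at time $t$.

$\Pi$ is *persistent over KD45* if it has a latch or a relay.

Agent $a$ *has a secret* if two modes with the same label have different $a$-views. $\Pi$ is *persistent over S5* if at least two agents have a secret.

A latch remembers forever when it was started. A relay may forget, but at every step some update keeps a difference alive.

**Example 3.4.** The scheme $\mathcal F$ does not split, since the events accessible from a given event are mutually exclusive, as are the designated ones. It is sensitive, since an attentive agent excludes $\neg\mathsf x$ and an inattentive one does not.

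It also has a latch. Let $a$ be Ann and $b$ be Bob. Let $\nu$ make all placeholders true, and let $\mu$ make only $\mathsf h_b$ false. Take $u=\nu a\mu b\nu$. An update started at time 0 ends in the event $\top$, because Ann considers it possible that Bob missed it. An update started at time 2 is in the event where everybody attends. The trace $\nu a\nu b\nu$ preserves both modes.

The next two lemmas say what the absence of latches and relays provides.

**Lemma 3.5.** *If $\Pi$ has no latch, there is a constant $K$ such that the start times of any reduced word $\alpha$ can be divided into at most $K$ intervals with the following property. For each trace $u$ on $\alpha$ and each interval, all nonempty sets $S_u(\sigma)$ with $\sigma$ in that interval coincide.*

*Proof.* Call $[\sigma,\sigma']$ *bad* if $S_u(\sigma)$ and $S_u(\sigma')$ are nonempty and distinct for some trace $u$ on $\alpha$. From left to right, cut the start times into maximal intervals that contain no bad one. Each of them, except the last, contains a bad interval once the next start time is added. Suppose their number is unbounded. Then for every $k$, some reduced word has a factor $\gamma_1\cdots\gamma_k$ in which each $\gamma_i$ spans a bad interval.

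By a *pair* we mean two distinct nonempty sets of modes, all with the same label. An agent word induces a relation on pairs, where $P$ is related to $P'$ if some labelling of the word carries $P$ to $P'$. Colour each factor $\gamma_i\cdots\gamma_{i'}$ by this relation and by its first and last letters. By Ramsey's theorem, for large $k$ there are cut points $t_0<\dots<t_m$ such that all factors between two of them have the same colour, and $m-1$ exceeds the number of pairs.

Let $\gamma$ be the factor from $t_0$ to $t_1$. The colouring ensures that $\gamma\gamma$ is reduced. Take a trace witnessing a bad interval in $\gamma$. Its two sets are nonempty and distinct at the end of the word, so they form a pair $P_i$ at each time $t_i$ with $i\ge1$. Some pair $P$ occurs twice among $P_2,\dots,P_m$. As the colours agree, one labelling of $\gamma$ carries $P_1$ to $P$, and another carries $P$ to $P$. So one trace on $\gamma\gamma$ produces $P$ and another preserves it. This is a latch. ∎

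**Lemma 3.6.** *Suppose $\Pi$ has no relay. Consider $m$ traces on one reduced word, and a stretch of consecutive times $t\ge 1$ at each of which some trace is $a_t$-wide and some trace is $a_{t+1}$-wide. The length of the stretch is polynomially bounded in $m$.*

*Proof.* There are polynomially many multisets of $m$ configurations. In a longer stretch, two times $t<t'$ have the same multiset and $a_t=a_{t'}$. Fix a permutation of the traces that matches configurations at $t'$ with equal configurations at $t$. Continue each trace after $t'$ by the segment from $t$ to $t'$ of its match, and repeat forever. The agent word stays reduced, and the multisets of configurations repeat. Each trace becomes periodic, because the permutation has finite order. This gives a relay. ∎

**Proposition 3.7.** *Branching and persistence are decidable.*

*Proof.* Only latches and relays need an argument. A finite automaton reading $\gamma$ can guess $u,u',\sigma,\sigma'$ and verify the latch conditions.

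For a relay, all that matters about $\alpha$ is its last letter and the set $Y$ of configurations of traces on it. The finitely many possibilities are computable. Given one of them, $\gamma$ is suitable iff $\alpha\gamma\gamma$ is reduced and, for each position of $\gamma$ and each of its two adjacent agents (read cyclically), some labelling of $\gamma$ takes a member of $Y$ back to itself and is wide for that agent at that position. This is a monadic second-order property of finite words, so its satisfiability is decidable [9]. ∎

## 4 Upper Bounds

Fix a formula $\varphi$ in negation normal form. We work over KD45 or S5 unless stated otherwise.

### 4.1 Types

We unravel a model of $\varphi$ into a *tree model*. Its worlds are the paths from the designated world that have reduced agent words. For each world $v$ and each agent $a$ other than its last one, the $a$-children of $v$ form an $a$-cell. This cell is seen by $v$ and by its members. Over S5 we add $v$ itself to the cell. The endpoint map is a bisimulation. A *link* $(w,a)$ joins $w$ to the cell $R_a[w]$. Worlds, cells and links form a tree.

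The *parts* of $\varphi$ are its subformula occurrences, together with $\psi\wedge C\psi$ and $B_a(\psi\wedge C\psi)$ for each occurrence $C\psi$, and their duals for each $\hat C\psi$. Let $J(\psi)$ list the updates in whose scope the part $\psi$ lies, outermost first. An *item* is a pair $(\psi,z)$ with $z$ indexed by $J(\psi)$. It is true at $w$ if $\psi$ holds at $(w,z)$ in $\mathcal M\otimes J(\psi)$. At a world $w$ matched by $z$, the *components* of an item with vector $z$ are:

- for a conjunction or disjunction, its two arguments with vector $z$, at $w$;
- for $[j]\psi$ or $\langle j\rangle\psi$, the items $(\psi,zq)$ at $w$, where $q$ is initial with label $\lambda_j(w)$;
- for $C\psi$, the items $(B_a(\psi\wedge C\psi),z)$ at $w$, and dually for $\hat C\psi$;
- for $B_a\psi$ or $\hat B_a\psi$, the items $(\psi,z')$ at $v\in R_a[w]$, where $z'\in\kappa_a(z)$ matches $v$.

Items with main operator $\wedge$, $[j]$, $C$ or $B_a$ are *universal*, and are true iff all components are. Their duals are *existential*, and are true iff some component is.

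The *relevant* items are generated by three rules. The item $\varphi$, with the empty vector, is relevant at the root. Components of relevant items are relevant. Finally, if $(\psi,z')$ at $v$ is a component of a relevant $(B_a\psi,z)$, then $(B_a\psi,z')$ is relevant at $v$. Let $H(w)$ be the set of true relevant items at $w$.

**Lemma 4.1.** *Over KD45, let $(\psi,z)$ be relevant at $v$, with $J(\psi)=j_1,\dots,j_k$. Let $u_i$ be the trace of $j_i$ along the branch to $v$. Then there are start times $\sigma_1\le\dots\le\sigma_k$ with $z_{j_i}\in S_{u_i}(\sigma_i)$.*

*Proof.* We follow the generation of the item. At depth $t$, a new update gets start time $t$, and a step to a child extends all runs. The remaining case is an $a_t$-step within a cell. By (1), a run from $\sigma<t$ can have its last mode replaced by the new one. A run from $t$ becomes a run from $t-\frac12$. The order of start times is preserved. ∎

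An item $(\chi,z)$ with $\chi=B_a\psi$ or $\chi=\hat B_a\psi$ makes the *$a$-claim* $(\chi,\kappa_a(z))$. Its truth at $w$ depends only on this claim and on $R_a[w]$. For an $a$-cell $c$, let $\Gamma(c)$ be the set of $a$-claims made by the sets $H(w)$ with $R_a[w]=c$. There are $2^{O(|\varphi|)}$ items and claims in total.

**Definition 4.2 (Type).** A *type* is a tuple $\tau=(V,H,(\Gamma_a)_{a\in Ag})$, where:

- $V$ is a valuation of the atoms of $\varphi$;
- $H$ is a set of items matching $V$, whose literals are true in $V$;
- apart from $B_a$- and $\hat B_a$-items, $H$ contains all components of its universal items and some component of each existential one;
- $\Gamma_a$ is a set of $a$-claims that includes those made by $H$.

The type *obeys* a set $\Gamma$ if $(\psi,z)\in H$ whenever $(B_a\psi,\kappa)\in\Gamma$ and $z\in\kappa$ matches $V$. Over S5, we require every type to obey its own sets $\Gamma_a$. Put $\tau R_a\tau'$ if $\Gamma_a=\Gamma'_a$ and $\tau'$ obeys $\Gamma_a$.

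A set $X$ of types is thereby a Kripke model. It is *fulfilled* if it is serial and, for each $\tau\in X$ and each $(\hat B_a\psi,z)\in H$, some $a$-successor $(\tau',z')$ of $(\tau,z)$ in $X\otimes J(\psi)$ has $(\psi,z')\in H'$. The same is required for $(\hat C\psi,z)\in H$, with a nonempty path in place of the $a$-step.

**Lemma 4.3.** *$\varphi$ is satisfiable iff some fulfilled set has a type containing the item $\varphi$.*

*Proof.* In a tree model of $\varphi$, the types $(V(w),H(w),(\Gamma(R_a[w]))_a)$ form a fulfilled set. Indeed, every member of a cell $c$ obeys $\Gamma(c)$, and the witnesses of true relevant items are true and relevant.

Conversely, a fulfilled set is a KD45 or S5 model by the definition of $R_a$. By induction on subformulas, its items are true at their types. Obedience handles $B_a$. It also carries $\psi\wedge C\psi$ along every path, which handles $C$. Fulfilment handles $\hat B_a$ and $\hat C$, and the other cases are immediate. ∎

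**Proposition 4.4.**

1. *Satisfiability for $\mathcal L_C(\Pi)$ is in 2EXPTIME.*
2. *It is in EXPTIME if $\Pi$ is neither branching nor persistent.*
3. *Satisfiability for $\mathcal L(\Pi)$ is in PSPACE if $\Pi$ is not branching. This also holds over K.*

*Proof.* The largest fulfilled subset of a set of types is computed by repeatedly deleting types that violate a requirement, as in [18]. The time is polynomial in the number of types and items. Starting from all types gives the first statement. Over S5, the other two follow from the remark after Definition 3.1 and the bounds for public announcement logic [16].

Let $\Pi$ be non-branching over KD45. Then every $S_u(\sigma)$ has at most one element. By Lemma 4.1, a relevant item at a given world is determined by its part and its start times. The same holds for claims at the $a$-cell below a world $v$ of depth $t$. An update with start time $\sigma\le t$ contributes the $a$-view of its unique mode at $v$, by (1). An update with a later start time contributes the common $a$-view of the initial modes.

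If there is no latch, only the intervals of Lemma 3.5 matter. As the start times are ordered, each part has at most $(|\varphi|+1)^{K+1}$ items per world and claims per cell. So it suffices to start the elimination from the types of polynomial size. There are exponentially many of them, which proves the second statement.

Without $C$, the start times are determined by the operators above the part, up to a final use of the third rule for relevance. So types again have polynomial size. Also, nothing is relevant below depth $|\varphi|$. An alternating machine guesses a type containing $\varphi$. At a type $\tau$, it universally chooses an agent $b$ other than the one just used, and either a claim $(\hat B_b\psi,\kappa)\in\Gamma_b$ or no claim. It guesses $\tau'$ with $\tau R_b\tau'$, which must contain some $(\psi,z)$ with $z\in\kappa$ if a claim was chosen. At depth $|\varphi|+1$ it accepts iff $\Gamma_b$ is empty for all these agents $b$.

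A tree model supplies successful guesses. Conversely, the types of an accepting computation form a fulfilled set. The diamonds for the agent just used are witnessed by siblings, and a type with $\Gamma_b=\emptyset$ is its own $b$-successor. Alternating polynomial time is PSPACE [10].

Over K, use the ordinary tree unravelling and omit the third rule. Without splits, each part has at most one relevant item per world. The same machine works, except that every agent may be chosen, and successors must obey $\Gamma_b$ but need not share it. Its accepting computation is then a tree-shaped model of $\varphi$. ∎

### 4.2 Small Models

For branching schemes, types can be exponentially large. We obtain small models by cutting the tree at links that carry little information.

The *port* of a link $(w,a)$ records $a$, the valuation of $w$ on the atoms of $\varphi$, the $a$-claims made by $H(w)$, and whether $w\in R_a[w]$.

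**Lemma 4.5.** *Suppose the links of a tree model of $\varphi$ are divided into narrow and wide ones, so that the port of each narrow link has at most $N$ claims, and each simple path of wide links has length at most $N$. Then some fulfilled set of $2^{\mathrm{poly}(N,|\varphi|)}$ types has a type containing $\varphi$.*

*Proof.* Say that $w$ *fits* an $a$-cell $c$ if $(w,a)$ has the same port as some $(w',a)$ with $R_a[w']=c$. Then $\Gamma(c)$ includes the $a$-claims of $H(w)$.

If moreover $w\in R_a[w]$, then $(V(w),H(w))$ obeys $\Gamma(c)$. To see this, let $(B_a\psi,\kappa)\in\Gamma(c)$ and let $z\in\kappa$ match $w$. Then $z$ matches $w'$, and $w'\in c$. The third rule and (1) give $(B_a\psi,z)\in H(w')$. So the claim belongs to the common port and is made by an item of $H(w)$. As $w\in R_a[w]$, we get $(\psi,z)\in H(w)$.

We use ranks to keep track of $\hat C$. The *rank* of a claim $(\hat B_a(\psi\vee\hat C\psi),\kappa)$ at $c$ is the least length of a path to a $\psi$-world that begins with an $a$-step into $c\times\kappa$. The *$a$-rank* of an item $(\psi\vee\hat C\psi,z)$ at $v$ is the least length of a path from $(v,z)$ to a $\psi$-world that does not begin with an $a$-step. It may be 0 or $\infty$. By transitivity, a claim of rank $r$ has a witness of $a$-rank less than $r$. All other claims and items get rank 0.

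Select the root, and then select cells and worlds by two rules.

1. Let $w$ be selected, and let $\zeta$ be an $a$-claim made by $H(w)$. If $(w,a)$ is wide, select $R_a[w]$. Otherwise select a cell that minimises the rank of $\zeta$ among the cells having a link with this port. This *representative* is fixed once for each port and claim.
2. Let the $a$-cell $c$ be selected, and let $(\hat B_a\psi,\kappa)\in\Gamma(c)$. Fix $v\in c$ and $z\in\kappa$ with $(\psi,z)\in H(v)$ of least $a$-rank. If $(v,a)$ is wide, select $v$. Otherwise select a world that minimises the $a$-rank of this item among the worlds that have the item and the same port. This representative is fixed once for each port and item.

Both rules are also applied once without a claim, so that every selected world fits a selected cell for each agent, and every selected cell gets a member or a representative of one.

There are $2^{\mathrm{poly}(N,|\varphi|)}$ representatives. Any other selected object is reached from the root or from a representative by a simple path of wide links, with $2^{O(|\varphi|)}$ choices per step. So the number of selected objects satisfies the same kind of bound.

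Let $X$ consist of all types $(V(w),H(w),(\Gamma(c_a))_a)$ in which $w$ and the $c_a$ are selected and $w$ fits each $c_a$. A world selected for $c$ by the second rule fits $c$ and obeys $\Gamma(c)$. By the first rule it extends to a type in $X$. So $X$ is serial and has witnesses for all $\hat B_a$-items.

A $\hat C$-item leads to a claim $(\hat B_a(\psi\vee\hat C\psi),\kappa)$ at a selected cell $c$. We construct the required path by induction on its rank $r$. The second rule supplies a world $v$ and a witness of $a$-rank less than $r$. If that rank is 0, we are done. Otherwise $H(v)$ makes a corresponding $b$-claim of rank less than $r$, for some $b\ne a$. The first rule supplies a $b$-cell $c'$ that $v$ fits and where this rank is no larger. Step to a type built from $v$, $c$ and $c'$, and apply the induction hypothesis. ∎

**Proposition 4.6.** *Satisfiability for $\mathcal L(\Pi)$ is in NEXPTIME. If $\Pi$ is not persistent, so is satisfiability for $\mathcal L_C(\Pi)$.*

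*Proof.* We apply Lemma 4.5 with polynomial $N$, and then guess and check a fulfilled set. Without $C$, call a link wide if its world has depth at most $|\varphi|$. The other links have no claims.

With $C$ over S5, call $(w,a)$ wide if $a$ has a secret. At most one agent does, so simple wide paths have length at most 2. For the other agents, labels determine views, so a port has at most one claim per part.

With $C$ over KD45, call $(v,b)$ wide if the trace of some update of $\varphi$ along the branch to $v$ is $b$-wide. At a narrow link, each nonempty $S_{u_i}(\sigma_i)$ determines one $b$-view. Lemmas 3.5 and 4.1 then leave at most $(|\varphi|+1)^K$ claims per part. A simple path in the tree goes up and then down. Each of these two sections passes through its inner worlds $v_t$ by the links $(v_t,a_t)$ and $(v_t,a_{t+1})$. Lemma 3.6 therefore bounds the length of a wide path. ∎

## 5 Lower Bounds

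### 5.1 Rows

Both reductions start from the same kind of input: a number $n$ in unary, a finite set $D$ with an element $d_*$, and propositional formulas $\theta_{d,d_0,d_1}(x,y)$ in $2n$ variables, for $d,d_0,d_1\in D$. A *row* is a map $T:\{0,1\}^n\to D$. A triple $(T,T_0,T_1)$ of rows is *legal* if $\theta_{T(x),T_0(y),T_1(y)}(x,y)$ holds for all $x,y$. A set of rows is *closed* if it contains the constant row $T_*$ with value $d_*$, and each member $T$ forms a legal triple with some members $T_0,T_1$.

**Lemma 5.1.** *Deciding whether a legal triple exists is NEXPTIME-hard. Deciding whether a closed set exists is 2EXPTIME-hard.*

*Proof.* For the first problem, we encode the tiling of an exponentially large square [12]. Read $x,y$ as positions and $D$ as the tiles. Require $d=d_0$ when $x=y$, matching colours when $x,y$ are adjacent, and the prescribed initial tiles.

For the second, take an alternating machine that always halts, uses fewer than $2^n$ cells, and has moves 0 and 1 in each configuration. Such machines capture 2EXPTIME [10]. Let accepting configurations repeat forever. A value other than $d_*$ consists of a window of three tape symbols, including any head and state, and two bits *last* and *next*. For $\epsilon\in\{0,1\}$, require $d_\epsilon\ne d_*$. If $d=d_*$, require that $d_\epsilon$ shows the window at $y$ of the initial configuration. Otherwise require the following.

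- The centre of $d$ is not a rejecting head.
- If it is an existential head, then $\mathit{last}(d_\epsilon)=\mathit{next}(d)$. If it is any other head, then $\mathit{last}(d_\epsilon)=\epsilon$.
- If $x$ lies in the window at $y$, the entry for $x$ in $d_\epsilon$ results from the window $d$ by move $\mathit{last}(d_\epsilon)$.

In a legal triple where $T$ encodes a configuration, $T_0$ and $T_1$ encode both successors if it is universal, and one chosen successor if it is existential. So a closed set exists iff the machine accepts. ∎

### 5.2 Storing and Comparing Tables

This subsection holds for arbitrary schemes and Kripke models.

A *track* is an instance whose placeholders are replaced by fresh atoms. Write $\nu^j$ for the formula saying that track $j$ has label $\nu$. Distinct modes are not bisimilar, so each mode $q$ is defined, among the modes of its scheme, by a static formula. Write $q^j$ for that formula in the atoms of $j$. Put
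$$\mathit{rich}_j=\bigwedge_{a}\bigwedge_{\nu}\hat B_a\nu^j .$$
Let $\Box\psi$ say that $\psi$ holds at all worlds within distance $\Delta$, where $\Delta$ is a sufficiently large constant depending only on $\Pi$.

A *loader* $\Lambda$ is a sequence of operators $B_a$, $C$ and $[j]$, with distinct tracks $j$. From a given root, it *reaches* the pairs $(w,z)$ at which $\Lambda\psi$ requires $\psi$ to hold. If some updates are deleted from $\Lambda$, the result reaches the corresponding projections of these pairs.

Let $\mathit{Rich}(\Lambda)$ be the conjunction of all formulas $\Lambda'\Box\mathit{rich}_j$, where $\Lambda'$ is a prefix of $\Lambda$ or results from $\Lambda$ by deleting one update, and $j$ is a track of $\Lambda$ missing from $\Lambda'$.

**Lemma 5.2.** *Fix a constant $m$ and take $\Delta$ large enough. Suppose $\mathit{Rich}(\Lambda)$ holds at the root and $\Lambda$ reaches $(w,z)$. Then at every $(w',z')$ within distance $m$ of $(w,z)$, the formula $q^j$ holds iff $z'_j=q$.*

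*Proof.* Deleting $[j]$ shows that $\Box\mathit{rich}_j$ holds at the projection of $(w,z)$ without track $j$. So, within distance $\Delta$, any step from the $j$-th mode can be matched by a successor with the right label on which all other tracks survive. Hence the projection to the $j$-th mode is a bisimulation up to depth $\Delta-m$ for the atoms of $j$. It suffices that $\Delta-m$ is at least the modal depth of every $q^j$. ∎

**Definition 5.3 (Handle).** A *register* is a set of $2n$ tracks of one scheme, indexed by $\{1,\dots,n\}\times\{0,1\}$. A *handle* $\eta$ consists of a register, an agent $a$, and two different $a$-views $\kappa,\kappa'$ of that scheme. A vector *points to* $x\in\{0,1\}^n$ if, for all $i$, its mode on track $(i,x_i)$ has $a$-view $\kappa$ and its mode on track $(i,1-x_i)$ has $a$-view $\kappa'$.

For a pair of modes $\pi=(r,r')$, let $\pi(x)$ be the vector with $r$ on the tracks $(i,x_i)$ and $r'$ on the others.

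To each handle we attach pairs $\pi_1,\dots,\pi_m$ and agents $b_1=a,b_2,\dots,b_m$. Choose $\pi_1\in\kappa\times\kappa'$ whose reverse is not in $\kappa\times\kappa'$. This is possible because the two views are nonempty and different. Given $\pi_l=(r,r')$, stop if $r$ and $r'$ have different labels. Otherwise let $k>0$ be least such that they are not $k$-bisimilar. For some agent $b_{l+1}$, a successor of one of them is not $(k-1)$-bisimilar to any successor of the other. Pair it with any successor of the other. This gives $\pi_{l+1}\in\kappa_{b_{l+1}}(r)\times\kappa_{b_{l+1}}(r')$, whose reverse is not in that product.

Since $k$ decreases, $m$ is bounded by a constant. The construction has two consequences. From a vector pointing to $x$, the only sequence of successors of the form $\pi_1(y_1),\dots,\pi_m(y_m)$ is the one with every $y_l=x$. And the labels of $\pi_m(x)$ determine $x$.

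Take a fresh atom $o$, and a *value atom* $\mathbf d_\eta$ for each handle $\eta$ and each $\mathbf d\in D^2$. An $a$-cell *stores* $\mathbf d$ at $x$ for $\eta$ if there is a path $w_1R_{b_2}w_2\cdots R_{b_m}w_m$ of $o$-worlds that starts in the cell, such that $\pi_l(x)$ matches $w_l$ and $\mathbf d_\eta$ holds at $w_m$. This notion does not involve any update.

From the formulas $q^j$ we build formulas of size $O(n)$: $\mathit{point}_\eta$ says that the current vector points to some address, the tuple $\mathit{bits}_\eta$ gives that address, and $\mathit{code}_l$ says that the register has the form $\pi_l(y)$. Put
$$\mathit{look}_\eta(\mathbf d)=\hat B_{b_1}\bigl(o\wedge\mathit{code}_1\wedge\hat B_{b_2}(\cdots\hat B_{b_m}(o\wedge\mathit{code}_m\wedge\mathbf d_\eta)\cdots)\bigr).$$
Suppose Lemma 5.2 applies at $(w,z)$ and $z$ points to $x$. Then $\mathit{look}_\eta(\mathbf d)$ implies that $R_a[w]$ stores $\mathbf d$ at $x$. The converse holds if only the register of $\eta$ has been applied.

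Now let $\eta,\eta'$ be handles with agents $a,a'$ and disjoint registers. Let $\Lambda$ be a loader for the two registers, and let $\Lambda_\eta$ and $\Lambda_{\eta'}$ keep only the updates of one register. Let $\xi$ be a propositional *guard*, and let $\vartheta_{\mathbf d,\mathbf d'}(x,y)$ be propositional formulas. The *comparison formula* is the conjunction of
$$\Lambda\Bigl(\xi\wedge\mathit{point}_\eta\wedge\mathit{point}_{\eta'}\to\bigvee_{\mathbf d,\mathbf d'}\bigl(\mathit{look}_\eta(\mathbf d)\wedge\mathit{look}_{\eta'}(\mathbf d')\wedge\vartheta_{\mathbf d,\mathbf d'}(\mathit{bits}_\eta,\mathit{bits}_{\eta'})\bigr)\Bigr),$$
$$\Lambda_\eta\Bigl(\xi\wedge\mathit{point}_\eta\to\bigwedge_{\mathbf d\ne\mathbf d'}\neg\bigl(\mathit{look}_\eta(\mathbf d)\wedge\mathit{look}_\eta(\mathbf d')\bigr)\Bigr),$$
the analogue of the latter for $\eta'$, and $\mathit{Rich}$ of all three loaders. Its size is polynomial.

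Call a world $w$ *correct at $x,y$* if $R_a[w]$ stores exactly one value $\mathbf d$ at $x$ for $\eta$, $R_{a'}[w]$ stores exactly one value $\mathbf d'$ at $y$ for $\eta'$, and $\vartheta_{\mathbf d,\mathbf d'}(x,y)$ holds. Call a model *full* if every cell contains $o$-worlds with every combination of labels on the tracks, and every $o$-world has exactly one value atom for each handle.

**Lemma 5.4.**

1. *Suppose the comparison formula holds at the root, $\Lambda$ reaches $(w,z)$, $w\vDash\xi$, and $z$ points to $x$ for $\eta$ and to $y$ for $\eta'$. Then $w$ is correct at $x,y$.*
2. *In a full model whose $\xi$-worlds are correct at all $x,y$, the comparison formula holds everywhere, for every loader.*

*Proof.* For the first statement, the first conjunct gives stored values that satisfy $\vartheta$. The loader $\Lambda_\eta$ reaches the projection of $(w,z)$, where every stored value makes $\mathit{look}_\eta$ true. So the second conjunct gives uniqueness, and likewise for $\eta'$.

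For the second, views are nonempty and the model is full. So $\mathit{rich}_j$ holds everywhere after any tracks other than $j$, and modes are read correctly everywhere. The uniqueness conjuncts follow from correctness. For the first conjunct, follow $\pi_1(x),\dots,\pi_m(x)$ and continue the modes of the other register arbitrarily. Fullness supplies matching $o$-worlds. The last of them carries a value atom, which must be the one stored at $x$. The same argument applies to $\eta'$. ∎

Our full models will be built from *blocks*. A block is a set of $o$-worlds, one for each combination of labels, all of which access each other for every agent. It *encodes* a table $\{0,1\}^n\to D^2$ for $\eta$ if each world matched by $\pi_m(x)$ carries the table's value at $x$. Wherever no value is specified, a fixed default is used.

### 5.3 Branching Schemes

Richness lets a loader find the worlds at which to start a track. We use two moves.

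*Side start* (KD45). Suppose $\mathit{rich}_j$ holds at $(w,z)$, and let $q$ be initial. Take an $a$-step to a world with label $\lambda(q)$ on $j$, and apply $[j]$ with mode $q$. This preserves the $a$-cell that is seen and, by (1), the $a$-views of the earlier tracks. A further $a$-step leads to any matching pair in $R_a[w]\times\kappa_a(zq)$. In particular, side starts realise runs from half-integer times.

*Excursion* (S5). By reflexivity, there is one agent word $\beta$ along which every mode can be reached from an initial mode. Let $\bar\beta$ be its reverse, and take $\Delta\ge|\beta|$. Suppose $\Box\mathit{rich}_j$ holds at $(w,z)$ and $\lambda(q)=\lambda_j(w)$. Fix a path along $\beta$ from an initial mode to $q$. Walk from $(w,z)$ along $\bar\beta$ through worlds that carry its labels in reverse, apply $[j]$, and walk back by symmetry. So $B_{\bar\beta}[j]B_\beta$ leads from $(w,z)$ to $(w,zq)$.

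**Proposition 5.5.** *If $\Pi$ is branching over K, KD45 or S5, then satisfiability for $\mathcal L(\Pi)$ over that class is NEXPTIME-hard.*

*Proof.* We choose modes $q,q'$ with different $a$-views, and use these views in two handles with disjoint registers. We then give a loader that reaches every combination of the two views on the $4n$ tracks, at worlds that all see the same $a$-cell.

If $\Pi$ splits, two paths from initial modes have the same agent word $\alpha$ and the same labels, but end in distinct modes $q,q'$. These are not bisimilar, so their $a$-views differ for some $a$. Take $\Lambda=[j_1]\cdots[j_{4n}]B_\alpha$. Add a static formula asserting that some $\alpha$-path from the root carries these labels on all tracks.

If $\Pi$ is sensitive over KD45, let $q,q'$ be initial modes witnessing this. Take $\Lambda=B_a[j_1]\cdots B_a[j_{4n}]$ and use side starts.

Over S5, take any two modes of one scheme with different $a$-views. Let $\Lambda$ be the concatenation of the sequences $B_aB_{\bar\beta}[j]B_\beta$. The step $B_a$ finds a world with the desired label on $j$, preserving the cell and the earlier $a$-views. An excursion then installs $q$ or $q'$.

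Now use the comparison formula with guard $\top$ and $\vartheta_{\mathbf d,\mathbf d'}=\theta_{d_0,d'_0,d'_1}$. In any model of the resulting formula, Lemma 5.4 shows that the cell stores a legal triple. Conversely, given a legal triple, take one block encoding $(T,T)$ for the first handle and $(T_0,T_1)$ for the second. This is a full S5 model. It satisfies the comparison formula by Lemma 5.4, and contains the path needed in the first case. ∎

### 5.4 Persistent Schemes

We now pass tables along an infinite chain of cells. A *standard loader* for two registers lists the tracks of one register and then those of the other. Within each register, either every two consecutive tracks are separated by $C$, or none are. There is an optional $C$ at the beginning, between the registers, and at the end. Two registers have a constant number of standard loaders.

**Lemma 5.6.** *Let $\Pi$ be persistent over KD45 or S5. For each $n$ one can construct, in polynomial time:*

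- *a reduced word $a_1a_2\cdots$;*
- *for $t\ge t_0$, handles $\mathit{in}_t$ with agent $a_t$ and $\mathit{out}_t$ with agent $a_{t+1}$;*
- *an infinite trace on this word for every track.*

*These data have a constant period $g$ from a time $t_0=O(n)$ on, and the $2g$ registers are disjoint. They have the following property. Let $v_0R_{a_1}v_1R_{a_2}\cdots$ be a path carrying these traces in a model of the class, and let $\mathit{Rich}$ of all standard loaders hold at $v_0$. Then for all $t\ge t_0$ and all $x,y$:*

(a) *some standard loader reaches $v_t$ with a vector pointing to $x$ for $\mathit{in}_t$ and to $y$ for $\mathit{out}_t$;*

(b) *some standard loader reaches $v_t$ or a member of $R_{a_{t+1}}[v_t]$ with a vector pointing to $x$ for $\mathit{out}_t$ and to $y$ for $\mathit{in}_{t+1}$.*

*Proof.* There are three cases.

*Secrets (S5).* Let the word alternate between two agents who have secrets. A handle uses the two views witnessing the secret of its agent, and its tracks constantly carry the label of the two witnessing modes. By successive excursions, $C[j_1]C\cdots C[j_{4n}]C$ reaches $v_t$ with every matching vector. This gives (a) and (b).

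*Latch (KD45).* Use the word $\gamma^\omega$ and number the tracks register by register. Track $k$ follows $u$ on the $2k$-th copy of $\gamma$, and repeats $u'$ afterwards. Its earlier labels are arbitrary. Let $t_0$ be one period after the last copy of $u$ ends.

From time $t_0-1$ on, the two start times of a track give sets $S_t,S'_t$ that are periodic and the same for all tracks. They are always nonempty and distinct, since they return to the sets of the latch. As $S_{t+1}\ne S'_{t+1}$, two modes in $S_t\cup S'_t$ have different $a_{t+1}$-views that both contain a mode with the next label. Use these views for $\mathit{out}_t$ and $\mathit{in}_{t+1}$. By (1), they are also $a_{t+1}$-views of modes in $S_{t+1}\cup S'_{t+1}$.

The start times of different tracks are at least $|\gamma|\ge2$ apart. So $C[j_1]C\cdots C[j_{4n}]C$ can choose a run for each track independently, using side starts where needed. It reaches $v_t$ with every vector over $S_t\cup S'_t$, which gives (a) and (b).

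*Relay (KD45).* Put $t_0=|\alpha|+1$. For $\mathit{in}_t$, choose a trace that is $a_t$-wide at $t$, and for $\mathit{out}_t$ one that is $a_{t+1}$-wide at $t$. All tracks of the register follow that trace, and the handle uses the two witnessing views. The two witnessing modes are reached by runs from one common start time.

For (a), load the register with the earlier start time first. At an integer start time, apply all its tracks together. At a half-integer start time, apply them one by one through side starts and then rejoin the path. This is a standard loader, and the run can be chosen separately for each track.

For (b), let $\sigma$ be the start time for $\mathit{in}_{t+1}$. If $\sigma\le t$, then by (1) its two runs already have the required $a_{t+1}$-views at time $t$, and the argument for (a) applies. If $\sigma>t$, its two views are views of initial modes. In that case, load $\mathit{out}_t$, proceed to $v_t$, and apply the tracks of $\mathit{in}_{t+1}$ by side starts for $a_{t+1}$. ∎

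**Proposition 5.7.** *If $\Pi$ is persistent over KD45 or S5, then satisfiability for $\mathcal L_C(\Pi)$ over that class is 2EXPTIME-hard.*

*Proof.* Take the data of Lemma 5.6. We use *positions* $0,\dots,t_0+g$, with $t^+=t+1$ except that $(t_0+g)^+=t_0+1$. Take fresh atoms $\mathit{pos}_t$, $\mathit{cell}_t$ and $\mathit{dir}_1$, and put $\mathit{dir}_0=\neg\mathit{dir}_1$. Let $\mathit{lab}_t$ state the labels of all tracks at time $t$.

Our formula asserts $\mathit{pos}_0$. It also asserts, at the root and under $C$, that for every position $t$,
$$\mathit{pos}_t\to\mathit{lab}_t\wedge\mathit{cell}_t\wedge B_{a_{t+1}}\mathit{cell}_t\wedge\bigwedge_{\epsilon\in\{0,1\}}\hat B_{a_{t+1}}(\mathit{pos}_{t^+}\wedge\mathit{dir}_\epsilon).$$
Finally, it contains $\mathit{Rich}$ of all standard loaders, and the following comparison formulas for all standard loaders of the registers concerned.

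| positions | handles | guard | $\vartheta_{\mathbf d,\mathbf d'}(x,y)$ |
|---|---|---|---|
| $t\ge t_0$ | $\mathit{out}_t,\mathit{in}_{t+1}$ | $\mathit{cell}_t$ | $x=y\to\mathbf d=\mathbf d'$ |
| $t=t_0$ | $\mathit{in}_t,\mathit{out}_t$ | $\mathit{pos}_t$ | $\theta_{d_*,d'_0,d'_1}(x,y)$ |
| $t>t_0$ | $\mathit{in}_t,\mathit{out}_t$ | $\mathit{pos}_t\wedge\mathit{dir}_\epsilon$ | $\theta_{d_\epsilon,d'_0,d'_1}(x,y)$ |

The formula has polynomial size. We show that it is satisfiable iff a closed set of rows exists.

($\Rightarrow$) The displayed implications give an infinite binary tree of worlds, and Lemma 5.6 applies to each of its branches. Let $v$ have depth $t\ge t_0$. By Lemma 5.4 and the first line of the table, the cell $R_{a_{t+1}}[v]$ stores the same pair of rows $(T^v_0,T^v_1)$ for $\mathit{out}_t$ and for $\mathit{in}_{t+1}$.

The child $v'$ with direction $\epsilon$ sees the same $a_{t+1}$-cell. So the third line makes $(T^v_\epsilon,T^{v'}_0,T^{v'}_1)$ legal. At depth $t_0$, the second line makes $(T_*,T^v_0,T^v_1)$ legal. These rows, together with $T_*$, form a closed set.

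($\Leftarrow$) Given a closed set, fix a legal triple $(T,T_0,T_1)$ within it for each member $T$. Create a root with position 0 and row $T_*$. For each position $t$, member $T$ and bit $\epsilon$, create a world $(t,T,\epsilon)$ with position $t^+$ and direction $\epsilon$. Its row is $T_\epsilon$ if $t\ge t_0$, and $T_*$ otherwise. These *main worlds* falsify $o$ and carry the labels of their position.

For each $t$ and $T$, form an $a_{t+1}$-equivalence class consisting of a fresh block, the two worlds $(t,T,\epsilon)$, and all main worlds with position $t$ and row $T$. Make $\mathit{cell}_t$ true exactly on these classes. If $t\ge t_0$, the block encodes $(T_0,T_1)$ for both $\mathit{out}_t$ and $\mathit{in}_{t+1}$. Position atoms are false in all blocks.

Since the agent word is reduced, no world lies in two classes of one agent. If a main world still lacks a class for some agent, put it in one with a fresh block. If a block lacks a class for some agent, let it be a class by itself.

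The result is a full S5 model, and the displayed implications hold everywhere in it. Each cell contains exactly one block, and paths of $o$-worlds stay in their block. So each cell stores exactly what its block encodes. All guarded worlds are therefore correct, and Lemma 5.4 shows that the formula holds at the root. ∎

## 6 The Classification

**Theorem 6.1.** *Let there be at least two agents, and let $\Pi$ be a finite set of schemes as in Definition 2.1. When satisfiability is taken over KD45 or S5, assume that the schemes belong to the same class.*

1. *Over each of K, KD45 and S5, satisfiability for $\mathcal L(\Pi)$ is NEXPTIME-complete if $\Pi$ is branching, and PSPACE-complete otherwise.*
2. *Over each of KD45 and S5, satisfiability for $\mathcal L_C(\Pi)$ is 2EXPTIME-complete if $\Pi$ is persistent. Otherwise it is NEXPTIME-complete if $\Pi$ is branching, and EXPTIME-complete if it is not.*

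*Which case holds is decidable from $\Pi$.*

*Proof.* The upper bounds are Propositions 4.4 and 4.6, together with the NEXPTIME bound for DEL over K [1]. With two agents, the static logics are already PSPACE-hard, and EXPTIME-hard with $C$ [15]. The other lower bounds are Propositions 5.5 and 5.7. Decidability is Proposition 3.7. ∎

We now return to attention. A model is *attention introspective* if $w$ and $v$ agree on all atoms $\mathsf h_ap$ whenever $v\in R_a[w]$. This is the assumption of [7] that [3] gives up.

**Corollary 6.2.** *Take the logic with the modalities $[\mathcal F(\varphi)]$ of [3], each written by naming $\varphi$, with a fixed set of at least two agents and unboundedly many atoms. Its satisfiability problem is:*

- *PSPACE-complete over K, and over attention introspective KD45 models;*
- *NEXPTIME-complete over KD45;*
- *2EXPTIME-complete over KD45 when common belief is added.*

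*Proof.* The lower bounds use only tracks, and $\mathcal F(p)$ for a fresh atom $p$ is a track. So Example 3.4 and Theorem 6.1 give everything except the attention introspective case.

In the third part of Proposition 4.4, the absence of sensitivity served only to ensure that an update has the same $a$-view wherever it is started within an $a$-cell. For $\mathcal F(\ell(p))$, this view depends only on $\mathsf h_ap$, which is now constant on the cell. So types again have polynomial size. Run the same machine, requiring in addition that $R_a$-related types agree on the attention atoms of $a$. Hardness holds already for static formulas without attention atoms. ∎

**Example 6.3.** Each case of the classification occurs over KD45.

- Public announcements are neither branching nor persistent.
- Publicly announcing *whether* $\mathsf x$, with both events designated, is sensitive. It is not persistent, because its modes have distinct labels.
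- Take $\mathcal F$, but designate only the event in which everybody attends. This scheme is not branching, and it still has the latch of Example 3.4.
- $\mathcal F$ itself is branching and persistent.

Over S5, suppose Ann is openly told whether $\mathsf x$, while the others do not hear the answer. This scheme is branching and has no secrets, so both languages are NEXPTIME-complete. Suppose instead that Ann may or may not receive the message $\mathsf x$, and only she knows which. Then Ann has a secret and the complexities stay the same. Adding the same scheme for Bob makes the language with common knowledge 2EXPTIME-complete.

## 7 Related and Future Work

The closest results each concern one logic: public announcements [16], all-or-nothing attention [7], full DEL over K [1], and full DEL with common knowledge [11]. The NEXPTIME lower bound in [1] uses nondeterministic choice between event models. Proposition 5.5 needs only one fixed branching scheme, which may be single-pointed. The complexity of model checking under restrictions on updates has been studied in [8, 14].

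Parameterising a dynamic logic by its kinds of action goes back to the action signatures of Baltag and Moss [2]. There, the preconditions of different events vary independently. Schemes keep the logical relations between preconditions, and these matter here: the frame of $\mathcal F$ has several successors per agent, yet $\mathcal F$ does not split. Classifying all logics in a family follows the tradition of Schaefer [19]. The survey [6] covers classifications of modal logics by their connectives.

Several tools in our proofs come from earlier work. Event models are read as automata in [5]. Type elimination is due to Pratt [18]. Bits are stored in the shape of an updated model in [1]. Comparing two independently addressed tables is the source of hardness in games of partial information [17], and a related effect makes ceteris paribus logic NEXPTIME-complete [13].

Our results assume propositional preconditions, serial schemes and no postconditions. They do not cover attention to arbitrary formulas [4], where one update can change the labels that the next one reads. We have also not treated common belief over K, or KD45 schemes applied to S5 models. Another direction is to allow principles that connect different atoms, such as the bounds on attention capacity proposed in [3]. Finally, a robot that maintains a single model needs model checking rather than satisfiability. Our reductions use exponentially large models, so a classification for that problem will need different criteria.
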